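# Near-Optimal Affine Rules for Adjustable Min-Max-Regret Problems without the Max-Regret Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The three-stage algorithm of Schneider, Krieg, Nowak and Küfer computes an affine decision rule of minimal maximal regret. Its third stage is a nonconvex global optimization problem. This work asks how good a rule can be obtained without that stage, for convex quadratic costs, $m$ linear constraints and $n$ interval parameters. The optimal regret value cannot be approximated within any factor unless P = NP. Nevertheless, one semidefinite program of polynomial size yields a rule whose regret is within a factor $O(\sqrt{n\log m})$ of the optimum. For the pump operation problem with $T$ periods, the factor is $O(\log^{3/2}T)$. The effect of simply omitting the third stage is also determined. Using all extremal scenarios gives no guarantee, adding the midpoint gives the exact factor 4, and the best set of $M$ scenarios, $n^2\le M\le 2^n$, gives $\Theta(n/\log M)$.

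**Keywords:** min-max-regret robustness, adjustable robustness, affine decision rule, approximation algorithm, discretization

## 1. Introduction

Robust optimization treats decisions whose data are only known to lie in a given set. Two of its concepts reduce the conservatism of the worst-case approach. Min-max-regret robustness measures a decision against the best decision in hindsight [15]. Adjustable robustness lets the decision react to observed data, usually through an affine rule [2].

Schneider, Krieg, Nowak and Küfer [21] join these concepts for convex costs and interval right-hand sides, and apply them to the operation of drinking water pumps. Their algorithm has three stages: it optimizes over a finite scenario set, adds scenarios until the rule is feasible, and then searches for a scenario of largest regret. Only the third stage is a hard global optimization problem. They observe that the largest regret can occur in the interior of the uncertainty set, and they leave open how to choose the initial scenarios.

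Approximation guarantees are known in neighbouring models. For static problems with linear interval costs, the midpoint scenario gives a factor 2 [4, 13], although the regret can be hard to evaluate [1] and to minimize [14]. This guarantee fails for two-stage combinatorial problems [9]. Scenario reduction with guarantees has been developed for linear objectives with uncertain costs [3, 8]. Poursoltani and Delage [20] derive conservative approximations of two-stage linear regret problems, which are exact in some cases. For quadratic costs, Didier, Sieber and Zeilinger [5] obtain a semidefinite bound that is tight up to $\pi/2$ for control problems without inequality constraints. There, and in [18], the benchmark is linear in the uncertainty. In [21], the perfect-information solution obeys inequality constraints and is only piecewise affine. No approximation ratio appears to be known for this model.

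This paper asks how good a rule can be obtained without ever solving the max-regret problem. For convex quadratic costs, three answers are given.

1. A rule within a factor $O(\sqrt{n\log m})$ of the best affine rule can be computed in polynomial time (Theorem 3.5).
2. For the pump problem of [21], the same algorithm achieves $O(\log^{3/2}T)$, uniformly in the number of pumps, the tariffs, the capacities and the information basis (Theorem 4.2).
3. The worst-case ratio of every fixed discretization containing the midpoint is determined up to an absolute constant (Theorem 4.7). For the extremal scenarios together with the midpoint, it is exactly 4 (Theorem 4.6).

Several tools are borrowed. Pairs of primal and dual affine rules go back to Kuhn, Wiesemann and Georghiou [16]. The Gaussian sign argument is the one behind Nesterov's $\pi/2$ theorem [19], and the weighting by a maximum of Gaussians resembles Pisier's estimate of the Gaussian projection in finite-dimensional lattices. Lemma 4.1 is a monotonicity statement of the type studied by Granot and Veinott [10], and the dyadic decomposition that follows it is the Rademacher–Menshov device. The main new step is to let the dual rule violate its sign constraints by a controlled amount. It then no longer bounds the regret, but it still compares rules with one another.

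Section 2 states the problem. Section 3 presents the algorithm and proves its guarantee. Section 4 treats pump operation and fixed discretizations. Limitations are discussed in Section 5, and Section 6 concludes.

## 2. Problem description

### 2.1. Affine rules and their regret

After rescaling, the uncertainty set is $\mathcal U=[-1,1]^n$, with midpoint $0$ and extremal scenarios $V=\{-1,1\}^n$. The cost is
$$f(x)=\|x\|_Q^2+c^\top x,\qquad \|x\|_Q^2:=x^\top Qx,\quad Q\succeq0 .$$
The feasible set in scenario $u$ is $F(u)=\{x: Ax\le b(u)\}$, where $A$ has $m$ rows and $b(u)=b^0+Bu$. Bounds on the variables are included, so $F(u)$ is bounded.

An affine rule $p(u)=p^0+\Pi u$ satisfies $p(u)\in F(u)$ for all $u\in\mathcal U$ if and only if
$$\|(A\Pi-B)_i\|_1\le (b^0-Ap^0)_i,\qquad i=1,\dots,m,$$
where the index denotes a row. Let $\mathcal P$ be the polytope of these rules, possibly with further linear restrictions such as an information basis or bounds $|\Pi_{ij}|\le N$. It is assumed that $\mathcal P\ne\emptyset$. As in [21], define
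$$\phi(u)=\min_{x\in F(u)}f(x),\qquad r(p,u)=f(p(u))-\phi(u),\qquad R(p)=\max_{u\in\mathcal U}r(p,u).$$
The min-max-regret problem is $R^*=\min_{p\in\mathcal P}R(p)$, and $p^*$ denotes a minimizer. The unknown function $\phi$ is removed from most estimates below by the inequality
$$0\le r(p,u)\le R^*+f(p(u))-f(p^*(u)),\qquad p\in\mathcal P,\ u\in\mathcal U. \tag{1}$$

### 2.2. The difficulty of the max-regret problem

The next lemma adapts the known hardness of testing optimality for all interval costs [12]. It shows that, unless P = NP, no efficiently computable bound approximates $R(p)$ or $R^*$ within any factor.

**Lemma 2.1.** *Deciding whether $R^*>0$ is NP-hard, even if $\mathcal P$ consists of one rule.*

*Proof.* Let $D$ be the oriented edge-node incidence matrix of a graph with $n$ edges, and let $k\in\mathbb N$. Take variables $(\tilde u,y,t)$, the cost $\|\tilde u+Dy\|_2^2+2kt$, and the constraints
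$$\tilde u=u,\qquad 0\le y_i\le t,\qquad t\le1-u_1,\qquad t\le 1+u_1.$$
In an affine rule, $t$ vanishes on two opposite facets of $\mathcal U$. Hence $t\equiv0$ and $y\equiv0$. The regret of this rule is the maximum of $-2u^\top Dy-2kt-\|Dy\|_2^2$ over the feasible $(y,t)$.

Let $k^*$ be the size of a maximum cut. Convexity gives $\|Dy\|_1\le tk^*$, so $R^*=0$ if $k^*\le k$. If $k^*>k$, let $\chi$ be the indicator vector of one side of a maximum cut. Choose $u=-\alpha D\chi$ with $k/k^*<\alpha<1$, and $y=t\chi$. The expression becomes $2t(\alpha k^*-k)-t^2k^*$, which is positive for small $t>0$. ∎

## 3. Algorithm

Call $(z,\lambda)$ a *dual pair* if $2Qz+c+A^\top\lambda=0$, with no sign condition on $\lambda$. Put
$$\theta(z,\lambda,u)=-\|z\|_Q^2-\lambda^\top b(u).$$
Expanding the square shows that, for every dual pair and every $x$,
$$f(x)-\theta(z,\lambda,u)=\|x-z\|_Q^2+\lambda^\top(b(u)-Ax). \tag{2}$$

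Let $x^*(u)$ be a perfect-information solution, and let $\lambda^*(u)\ge0$ be the Karush–Kuhn–Tucker multiplier of least Euclidean norm. These form a dual pair with $\theta=\phi(u)$. With the slack $s^*(u)=b(u)-Ap^*(u)$, identity (2) gives
$$\|p^*(u)-x^*(u)\|_Q^2+\lambda^*(u)^\top s^*(u)=r(p^*,u)\le R^*. \tag{3}$$

The algorithm optimizes a rule $p$ together with affine maps $z(u)=z^0+Zu$ and $\lambda(u)=\lambda^0+\Lambda u$. Their duality gap at the midpoint is the convex quadratic function
$$G=f(p^0)-\theta(z^0,\lambda^0,0).$$
For a parameter $\beta\ge1$, consider
$$
\begin{aligned}
\min_{p\in\mathcal P,\ z,\ \lambda,\ \tau\in\mathbb R^n}\quad & J=4\beta G+2\sum_{j=1}^n\tau_j\\
\text{s.t.}\quad & 2Qz^0+c+A^\top\lambda^0=0,\qquad 2QZ+A^\top\Lambda=0,\\
&\|\Lambda_i\|_1\le\beta\lambda^0_i,\qquad i=1,\dots,m,\\
&(\Pi-Z)^\top Q(\Pi-Z)\preceq\operatorname{Diag}(\tau).
\end{aligned}\tag{$P_\beta$}
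$$
By Schur complements, this is a semidefinite program of polynomial size. Its second line of constraints requires $\lambda(u)\ge0$ only on the smaller box $\mathcal U/\beta$.

> **Algorithm 1.**
> 1. Choose an admissible $\beta$ (Definition 3.3), for example $\beta=\lceil\sqrt{8\pi n\ln(2m)}\,\rceil$.
> 2. Compute a feasible point of $(P_\beta)$ whose value is within $\varepsilon>0$ of the infimum.
> 3. Return its rule $p$.

### 3.1. Guarantee of the algorithm

The first lemma shows that a small value of $J$ implies a good rule.

**Lemma 3.1.** *Every feasible point of $(P_\beta)$ satisfies $R(p)\le(2\beta-1)R^*+J$.*

*Proof.* Fix $u\in\mathcal U$. Write $s(u)=b(u)-Ap(u)$ and $\theta(u)=\theta(z(u),\lambda(u),u)$. The slacks are affine and nonnegative at $\pm u$, so
$$0\le s(u)\le2s(0),\qquad 0\le s^*(u)\le2s^*(0).$$
The constraints give $\lambda^0\ge0$ and $(1-\beta)\lambda^0\le\lambda(u)\le(1+\beta)\lambda^0$. They also give $\|(\Pi-Z)u\|_Q^2\le\sum_j\tau_j$.

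By (2), $G=\|p^0-z^0\|_Q^2+(\lambda^0)^\top s(0)$, and therefore
$$
\begin{aligned}
f(p(u))-\theta(u)&\le2\|p^0-z^0\|_Q^2+2\sum_j\tau_j+2(1+\beta)(\lambda^0)^\top s(0)\\
&\le2(1+\beta)G+2\sum_j\tau_j .
\end{aligned}
$$
For the optimal rule, (2) at the midpoint yields
$$(\lambda^0)^\top s^*(0)\le f(p^*(0))-\theta(0)\le R^*+\phi(0)-\theta(0)\le R^*+G.$$
Hence, (2) at $u$ gives
$$f(p^*(u))-\theta(u)\ge\lambda(u)^\top s^*(u)\ge-2(\beta-1)(R^*+G).$$
Subtracting this from the estimate for $p$ and using (1) proves the claim. ∎

It remains to construct a feasible point with small $J$. This is done by linearizing $x^*$ and $\lambda^*$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. For a positive definite correlation matrix $C$, let
$$g\sim\mathcal N(0,C),\qquad w=\tfrac12\operatorname{sign}(g).$$
For a vector-valued function $\Phi$ on $\mathcal U$, define the matrix
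$$\mathcal L\Phi=\sqrt{2\pi}\;\mathbb E[\Phi(w)g^\top]\,C^{-1}.$$

**Lemma 3.2.** *The linear operator $\mathcal L$ has the following properties.*

1. *If $\Phi(u)=a+Mu$, then $\mathcal L\Phi=M$.*
2. *$\mathbb E\|(\mathcal L\Phi)g\|_Q^2\le2\pi\,\mathbb E\|\Phi(w)\|_Q^2$.*
3. *If $\Phi$ is scalar and nondecreasing in $u_j$, then $(\mathcal L\Phi)_j\ge0$.*

*Proof.* Since $\mathbb E[g_j\mid g_i]=C_{ij}g_i$ and $\mathbb E|g_i|=\sqrt{2/\pi}$, it holds that $\mathbb E[wg^\top]=C/\sqrt{2\pi}$. This gives the first statement.

Each component of $Q^{1/2}(\mathcal L\Phi)g/\sqrt{2\pi}$ is the orthogonal projection in $L^2$ of the corresponding component of $Q^{1/2}\Phi(w)$ onto the span of $g_1,\dots,g_n$. This gives the second statement.

The centered Gaussian variable $\xi=(C^{-1}g)_j$ is uncorrelated with, and thus independent of, $(g_i)_{i\ne j}$. When these coordinates are fixed, $g_j$ increases with $\xi$, because $(C^{-1})_{jj}>0$. So $\Phi(w)$ is nondecreasing in $\xi$, and $\mathbb E[\Phi(w)\xi]\ge0$. ∎

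**Definition 3.3** (Admissible parameter). The multipliers have *sign patterns in* $\Sigma\subseteq V$ if for every $i$ there is $\sigma\in\Sigma\cup-\Sigma$ such that $\sigma_j\lambda_i^*(u)$ is nondecreasing in $u_j$ for every $j$. A number $\beta\ge1$ is *admissible* in each of the following cases.

- (i) $\beta\ge\sqrt{8\pi n\ln(2m)}$.
- (ii) The multipliers have sign patterns in $\Sigma$, some positive definite correlation matrix $C_0$ satisfies $\sigma^\top C_0^{-1}\sigma\le\gamma^2$ for all $\sigma\in\Sigma$, where $\gamma>0$, and $\beta\ge\gamma\sqrt{8\pi\ln(2|\Sigma|)}$.

**Lemma 3.4.** *If $\beta$ is admissible, the infimum of $(P_\beta)$ is at most $(8\beta+8\pi)R^*$.*

*Proof.* Fix $p=p^*$, with linear part $\Pi^*$. Let $\mathcal D$ be the convex set of all $(z^0,Z,\lambda^0,\Lambda)$ that satisfy the first two lines of constraints and $G\le2R^*$. The first three steps construct, for any correlation matrix $C_1$, a point of $\mathcal D$ with
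$$\operatorname{tr}\big((\Pi^*-Z)^\top Q(\Pi^*-Z)C_1\big)\le4\pi R^*. \tag{4}$$
The fourth step removes the dependence on $C_1$.

*Step 1: the linear parts.* In case (i), put $C_0=I$ and $\gamma=\sqrt n$. In both cases, apply Lemma 3.2 with $C=(C_0+C_1)/2$ and set
$$Z=\mathcal Lx^*,\qquad \Lambda=\mathcal L\lambda^*.$$
Applying $\mathcal L$ to $2Qx^*+c+A^\top\lambda^*=0$ gives $2QZ+A^\top\Lambda=0$. Further, $\Pi^*-Z=\mathcal L(p^*-x^*)$. By (3) and Lemma 3.2, the trace in (4) with $C$ in place of $C_1$ is at most $2\pi R^*$. Since $C_1\preceq2C$, (4) follows.

*Step 2: the constant parts.* In case (i), let $\Sigma$ consist of one sign vector for each row of $\Lambda$, so that $|\Sigma|\le m$. In both cases, every row satisfies $\|\Lambda_i\|_1=|\Lambda_i\sigma|$ for some $\sigma\in\Sigma$. In case (ii), this follows from the third statement of Lemma 3.2. Define
$$\Xi=\max_{\sigma\in\Sigma}|g^\top C^{-1}\sigma|.$$
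Each $g^\top C^{-1}\sigma$ is a centered Gaussian variable with variance $\sigma^\top C^{-1}\sigma\le2\gamma^2$. The standard bound for Gaussian maxima gives
$$0<\mathbb E\,\Xi\le2\gamma\sqrt{\ln(2|\Sigma|)}\le\beta/\sqrt{2\pi}.$$
Write $\tilde{\mathbb E}[\,\cdot\,]=\mathbb E[\Xi\,\cdot\,]/\mathbb E\,\Xi$, and set
$$z^0=\tilde{\mathbb E}\,x^*(w),\qquad \lambda^0=\tilde{\mathbb E}\,\lambda^*(w).$$
This is an average of dual pairs and hence a dual pair. Because $\lambda_i^*\ge0$,
$$\|\Lambda_i\|_1\le\sqrt{2\pi}\;\mathbb E[\lambda_i^*(w)\,\Xi]=\sqrt{2\pi}\,(\mathbb E\,\Xi)\,\lambda_i^0\le\beta\lambda_i^0 .$$

*Step 3: the gap.* The weight $\Xi$ is even in $g$, so $\tilde{\mathbb E}w=0$ and $p^*(0)=\tilde{\mathbb E}p^*(w)$. Moreover, $s^*(0)=2s^*(w)-s^*(2w)\le2s^*(w)$. By (2), Jensen's inequality and (3),
$$G\le\tilde{\mathbb E}\big[\|p^*(w)-x^*(w)\|_Q^2+2\lambda^*(w)^\top s^*(w)\big]\le2R^*.$$
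Thus the constructed point lies in $\mathcal D$.

*Step 4: minimax.* The trace in (4) is continuous, convex in $Z$ and linear in $C_1$. The correlation matrices form a compact convex set. By Sion's minimax theorem, the infimum over $\mathcal D$ of the maximum over $C_1$ is at most $4\pi R^*$. For symmetric $M$, semidefinite duality gives
$$\max_{C_1}\operatorname{tr}(MC_1)=\min\Big\{\sum_j\tau_j:\ M\preceq\operatorname{Diag}(\tau)\Big\}.$$
Hence $\inf J\le4\beta\cdot2R^*+2\cdot4\pi R^*$. ∎

The guarantee can now be stated.

**Theorem 3.5.** *For admissible $\beta$, Algorithm 1 returns a rule $p\in\mathcal P$ with*
$$R(p)\le(10\beta+25)R^*+\varepsilon .$$
*For rational data and rational $\beta$, it runs in time polynomial in the input length and $\log(1/\varepsilon)$. In particular, the factor $O(\sqrt{n\log m})$ is achieved for every instance.*

*Proof.* The estimate follows from Lemmas 3.1 and 3.4, since $8\pi-1<25$.

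For the running time, note that the optimality conditions at $w\in\frac12V$ form a rational linear system once the active set is fixed. So $\|\lambda^*(w)\|_2\le2^L$, with $L$ polynomial in the input length. The bounds $\lambda_i^0\le2^L$ can therefore be added to $\mathcal D$ and to $(P_\beta)$ without affecting Lemma 3.4. They also bound $\Lambda$. The vector $z^0$ and the columns of $Z$ can be restricted to the range of $Q$, where they are determined by $\lambda^0$ and $\Lambda$.

Eliminate $\tau$ as in Step 4. What remains is the minimization over a rational polytope of a convex function that can be evaluated to any accuracy in polynomial time. The ellipsoid method [11] solves this within the stated time. ∎

## 4. Results

### 4.1. A polylogarithmic guarantee for pump operation

With the tank level measured in units of volume, the pump problem of [21] reads
$$
\begin{aligned}
\min\quad&\sum_{t=1}^Te_t\sum_{k=1}^P\big(c_{k,2}x_{kt}^2+c_{k,1}x_{kt}+c_{k,0}\big)\\
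\text{s.t.}\quad&0\le x_{kt}\le\bar x_k,\qquad h^{\min}\le h_t\le h^{\max},\qquad h^{\min,T}\le h_T,\\
&h_t=h_{t-1}+\sum_{k=1}^Px_{kt}-(\bar d_t+\omega_tu_t).
\end{aligned}\tag{5}
$$
Here $h_0$ is given, $e_tc_{k,2}>0$, and the demand interval of period $t$ has midpoint $\bar d_t$ and radius $\omega_t\ge0$. Eliminating the levels and dropping the constant cost gives a problem as in Section 2, with $n=T$. The information basis is arbitrary.

For $t=1,\dots,T$, define $\sigma^t\in V$ by $\sigma^t_j=-1$ for $j\le t$ and $\sigma^t_j=1$ for $j>t$.

**Lemma 4.1.** *The multipliers of (5) have sign patterns in $\{\sigma^1,\dots,\sigma^T\}$.*

*Proof.* For $\mu>0$, let $x^\mu(u)$ be the unique minimizer of
$$f(x)+\frac1{2\mu}\|(Ax-b(u))_+\|_2^2,$$
and put $\lambda^\mu(u)=(Ax^\mu(u)-b(u))_+/\mu$. This vector maximizes the Lagrange dual function minus $\frac\mu2\|\lambda\|_2^2$ over $\lambda\ge0$. As $\mu\downarrow0$, it therefore converges to the least-norm multiplier $\lambda^*(u)$. It suffices to establish sign patterns for $\lambda^\mu$ that do not depend on $\mu$.

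The penalized objective has the form $\sum_{k,t}a_{kt}(x_{kt})+\sum_t\psi_t(h_t)$. All summands are differentiable and convex, and the $a_{kt}$ are strictly convex. Stationarity means
$$a_{kt}'(x_{kt})=\nu_t,\qquad \nu_{t+1}=\nu_t+\psi_t'(h_t),\qquad \nu_{T+1}=0 .$$
Increase the demand of period $j$ by $\delta\ge0$, and mark the resulting changes with a hat. Each $\hat x_{kt}$ has the sign of $\hat\nu_t$. Since the derivatives are monotone, there are $\alpha_t,\eta_t\ge0$ with
$$\hat h_t=\hat h_{t-1}+\alpha_t\hat\nu_t-\delta\,\mathbf 1_{t=j},\qquad \hat\nu_{t+1}=\hat\nu_t+\eta_t\hat h_t,\qquad \hat h_0=\hat\nu_{T+1}=0 .$$

If $\hat\nu_1<0$, forward induction gives $\hat h_t\le0$ and $\hat\nu_{t+1}<0$ for all $t$, contradicting $\hat\nu_{T+1}=0$. So $\hat\nu_1\ge0$. Forward induction then gives $\hat\nu_t\ge0$ for $t\le j$ and $\hat h_t\ge0$ for $t<j$.

If $\hat h_T>0$, backward induction gives $\hat\nu_t\le0$ and $\hat h_{t-1}>0$ for all $t$, contradicting $\hat h_0=0$. So $\hat h_T\le0$. Backward induction then gives $\hat\nu_t\ge0$ and $\hat h_t\le0$ for $t\ge j$.

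Thus $x_{kt}$ and $\sigma_j^th_t$ are nondecreasing in $u_j$. Each component of $\lambda^\mu$ is a monotone function of a single $x_{kt}$ or a single $h_t$, nondecreasing for an upper bound and nonincreasing for a lower bound. Its pattern is $\pm\sigma^T$ in the first case and $\pm\sigma^t$ in the second. ∎

**Theorem 4.2.** *For problem (5), let $\ell=\lceil\log_2T\rceil+1$. Then $\beta=\lceil\ell\sqrt{8\pi\ln(2T)}\,\rceil$ is admissible. Hence, for $T\ge2$, Algorithm 1 computes in polynomial time a feasible affine rule with*
$$R(p)\le O(\log^{3/2}T)\,R^*+\varepsilon,$$
*where the implied constant is absolute.*

*Proof.* For each $i=0,\dots,\ell-1$, partition $\{1,\dots,T\}$ into consecutive blocks of length $2^i$, the last of which may be shorter. Let $W$ have one column $\mathbf 1_I/\sqrt\ell$ for each block $I$ of each partition. The rows of $W$ are unit vectors, and all singletons occur as blocks. So $C_0=WW^\top$ is a positive definite correlation matrix.

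Follow the path from $\{t\}$ to the root of the dyadic tree. The singleton $\{t\}$ and the at most $\ell-1$ siblings along this path partition $\{1,\dots,T\}$, and $\sigma^t$ is constant on each of these blocks. Therefore $\sigma^t=Wy$, where $y$ has at most $\ell$ nonzero entries, each equal to $\pm\sqrt\ell$. Since $W^\top C_0^{-1}W$ is an orthogonal projection,
$$(\sigma^t)^\top C_0^{-1}\sigma^t\le\|y\|_2^2\le\ell^2 .$$
By Lemma 4.1, case (ii) of Definition 3.3 holds with $\gamma=\ell$ and $|\Sigma|=T$. Theorem 3.5 completes the proof. ∎

### 4.2. Guarantee depending on the initial discretization

A second way to avoid the max-regret problem is to stop the algorithm of [21] before its third stage. In this subsection, the general class of Section 2 is considered, with $n\ge3$.

**Definition 4.3** (Ratio of a discretization). Let $S\subset\mathcal U$ be finite and nonempty. An *$S$-rule* is a minimizer of $\max_{s\in S}r(p,s)$ over $\mathcal P$. The *ratio* $\rho(S)$ is the least constant such that $R(p)\le\rho(S)R^*$ for all instances and all $S$-rules. It is $\infty$ if no such constant exists. Further, let
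$$K(S)=\sup\{\|a\|_1:\ |a^\top s|\le1\text{ for all }s\in S\}\in[1,\infty].$$

By polarity, $K(S)$ is the least $K$ with $\mathcal U\subseteq K\operatorname{conv}(S\cup-S)$. Every $S$-rule satisfies
$$p\in\mathcal P\quad\text{and}\quad r(p,s)\le R^*\ \text{ for all }s\in S. \tag{6}$$
The discretized problems in [21] are relaxations. So (6) also holds for every iterate of that algorithm that passes the feasibility criterion, provided the initial discretization contains $S$.

**Lemma 4.4.** *Let $p$ satisfy (6).*

1. *If $S\supseteq V\cup\{0\}$, then $R(p)\le4R^*$.*
2. *If $0\in S$ and $K(S)<\infty$, then $R(p)\le28K(S)^2R^*$.*

*Proof.* The function $q(u)=R^*+f(p(u))-f(p^*(u))$ is a polynomial of degree at most two. By (1), $q\ge r(p,\cdot)\ge0$ on $\mathcal U$. On $S$, it holds that $q\le R^*+r(p,\cdot)\le2R^*$. It remains to bound $q$ on $\mathcal U$ by its values on $S$, as in the theory of polynomial norming sets [6].

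For the first statement, write $q(u)=q_1(u)+\sum_ja_j(1-u_j^2)$, where $q_1$ is affine in each coordinate. Then $q_1\le\max_Vq$ on $\mathcal U$. Let $I=\{j:a_j>0\}$. Averaging $q\ge0$ over the points with $u_j=\pm1$ for $j\in I$ and $u_j=0$ otherwise gives $q(0)-\sum_{j\in I}a_j\ge0$. Hence
$$q(u)\le\max_Vq+q(0)\le4R^* .$$

For the second statement, let $H$ be the homogeneous quadratic part of $q$. From $q(u)+q(-u)=2q(0)+2H(u)$, it follows that $H\ge-2R^*$ on $\mathcal U$. For $s\in S$,
$$H(\pm s)=2\big(q(s)+q(0)-2q(s/2)\big)\le8R^* .$$
Each $\bar s\in\operatorname{conv}(S\cup-S)$ is the mean of a random point $s$ of $S\cup-S$. With an independent copy $s'$,
$$H(\bar s)=\mathbb EH(s)-2\,\mathbb EH\big(\tfrac{s-s'}2\big)\le12R^* .$$
Thus $H\le12K(S)^2R^*$ on $\mathcal U$, and
$$q(u)\le2q(0)+2H(u)\le(4+24K(S)^2)R^*\le28K(S)^2R^*.\qquad∎$$

All lower bounds use one feasible set, based on the McCormick inequalities [7]. Its variables are $\tilde u,y\in\mathbb R^n$ and $t,\xi\in\mathbb R$, and its constraints are
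$$
\begin{gathered}
\tilde u=u,\qquad |y_j|\le t,\qquad |u_j-y_j|\le1-t\quad(j=1,\dots,n),\\
0\le\xi\le\min\{1-t,\ 1+u_1,\ 2+u_2-|u_3|\}.
\end{gathered}\tag{7}
$$
These are $O(n)$ linear constraints. A cost is called *bilinear* if it has the form $l_0+\sum_ju_jl_j$, with linear forms $l_0,\dots,l_n$ in $(t,y,\xi)$. Regrets for such a cost are defined as before.

**Lemma 4.5.** *The affine rules for (7) are exactly the rules $p_t$ with constant $t\in[0,1]$, $y=tu$ and $\xi=0$. If $\rho(S)<\infty$ and $p_1$ is the unique $S$-rule for a bilinear cost, then $R(p_1)\le\rho(S)R(p_0)$ for this cost.*

*Proof.* At $v\in V$, the constraints force $y=tv$. The function $t(v)v_j$ can be affine on $V$ only if the affine function $t$ does not depend on $v_i$ for $i\ne j$. As this holds for all $j$, $t$ is constant. The component $\xi$ vanishes on the facet $u_1=-1$ and at any point with $(u_1,u_2,u_3)=(1,-1,1)$, so it is zero. Conversely, every $p_t$ is feasible.

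The cost $l_0+\sum_j(\tilde u_j/(2\eta)+\eta l_j)^2$ is convex quadratic. On (7), it differs from the bilinear cost by $\|u\|_2^2/(4\eta^2)$, which cancels in the regret, and by a uniformly bounded multiple of $\eta^2$. As $\eta\to0$, its regrets converge uniformly to those of the bilinear cost, and so its $S$-rules converge to $p_1$. The inequality follows in the limit. ∎

**Theorem 4.6.** *It holds that $\rho(V)=\infty$ and $\rho(V\cup\{0\})=4$.*

*Proof.* Let $0<\delta<1$. For the first statement, take the cost $(1-\delta)t-u_1y_1$. The rule $p_t$ costs $-\delta t$ at every extremal scenario, so $p_1$ is the unique $V$-rule. Every feasible point costs at least $-\delta$, and $p_0$ costs zero. Hence $R(p_0)\le\delta$, whereas $r(p_1,0)\ge1-\delta$. Lemma 4.5 and $\delta\to0$ give $\rho(V)=\infty$.

For the second statement, Lemma 4.4 gives the upper bound. For the lower bound, write $u_\pm=(u_1\pm u_2)/2$, and likewise $y_\pm$. Note that $|u_-|+|u_+|=\max\{|u_1|,|u_2|\}$. Take the cost
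$$(1-\delta)t+2u_-y_-+u_+y_+-2u_3y_3-u_1\xi .$$

*Step 1: $R(p_0)\le1+\delta$.* For a feasible point, let $\zeta_\pm=|y_\pm|$ if $u_\pm y_\pm<0$, and $\zeta_\pm=0$ otherwise. Then $|u_\pm|\le|u_\pm-y_\pm|+|y_\pm|-2\zeta_\pm$. Adding these two inequalities and using (7) gives
$$|u_1|\le1-2(\zeta_-+\zeta_+).$$
If $\zeta_\pm>0$, then $|u_\pm|\le|u_\pm-y_\pm|\le1-t$. So $-u_\pm y_\pm\le(1-t)\zeta_\pm$ in all cases. The negative of the cost is therefore at most
$$-(1-\delta)t+2(1-t)(\zeta_-+\zeta_+)+2t+(1-t)|u_1|\le1+\delta .$$
Since $p_0$ costs zero, the claim follows.

*Step 2: the discretized problem.* Every feasible point at an extremal scenario has $y=tu$, and it has $\xi=0$ unless $u_1=u_2=1$. This gives the following values.

| Scenario | Cost of $p_t$ | $\phi$ | Regret of $p_t$ |
|---|---|---|---|
| midpoint | $(1-\delta)t$ | $0$ | $(1-\delta)t$ |
| extremal, $u_1\ne u_2$ | $(1-\delta)t$ | $0$ | $(1-\delta)t$ |
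| extremal, $u_1=u_2=-1$ | $-\delta t$ | $-\delta$ | $\delta(1-t)$ |
| extremal, $u_1=u_2=1$ | $-\delta t$ | $-1$ | $1-\delta t$ |

The largest regret is $1-\delta t$, so $p_1$ is the unique optimal rule on $V\cup\{0\}$.

*Step 3: $R(p_1)\ge4-\delta$.* At $u=(1,-1,0,\dots,0)$, the rule $p_1$ costs $3-\delta$. The feasible point with $t=0$, $y=0$ and $\xi=1$ costs $-1$.

Lemma 4.5 now gives $\rho(V\cup\{0\})\ge(4-\delta)/(1+\delta)$. Let $\delta\to0$. ∎

For smaller discretizations, a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [17] is used. There are absolute constants $c_1,c_2>0$ with the following property. If $c_1n\le M\le2^n$, then with probability at least $1-2e^{-c_2n}$ the symmetric convex hull of $M$ independent uniform points of $V$ contains
$$c_2\big\{u\in\mathcal U:\ \|u\|_2\le\sqrt{\ln(M/n)}\big\}. \tag{8}$$

**Theorem 4.7.** *Let $S\subset\mathcal U$ be finite and nonempty.*

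1. *It holds that $\rho(S)\ge\frac12K(S)^2-1$. If $0\in S$, then also $\rho(S)\le28K(S)^2$.*
2. *It holds that $\rho(S)\ge n/(4\ln(2|S|))-1$.*
3. *Let $S$ consist of the midpoint and $M$ independent uniform extremal scenarios, with $c_1n\le M\le2^n$. Then $\rho(S)=O(n/\ln(M/n))$ with probability at least $1-2e^{-c_2n}$.*

*In particular, for large $n$ and $n^2\le M\le2^n$, the best ratio attainable with $M$ scenarios is $\Theta(n/\log M)$.*

*Proof.* The upper bound in the first statement is Lemma 4.4. For the lower bound, let $|a^\top s|\le1$ on $S$, and equip (7) with the convex quadratic cost $\frac12(a^\top y)^2-t$. At each $s\in S$, the cost of $p_t$ is $\frac12t^2(a^\top s)^2-t$, which is strictly decreasing on $[0,1]$. So $p_1$ is the $S$-rule. All costs are at least $-1$, whence $R^*\le R(p_0)\le1$. At $u=\operatorname{sign}(a)$, the regret of $p_1$ is at least $\frac12\|a\|_1^2-1$. Take the supremum over $a$.

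For uniform $\sigma\in V$, the subgaussian maximal inequality gives
$$\mathbb E\max_{s\in S}|\sigma^\top s|\le\sqrt{2n\ln(2|S|)}.$$
Some $\sigma$ satisfies this bound. Rescaling it shows $K(S)^2\ge n/(2\ln(2|S|))$, which proves the second statement.

Finally, the set (8) contains $c_2\sqrt{\ln(M/n)/n}\;\mathcal U$. So $K(S)^2\le n/(c_2^2\ln(M/n))$ with the stated probability, and the third statement follows from the first. ∎

## 5. Discussion

Theorem 4.7 gives a worst-case answer to the question in [21] about the initial discretization. Once the midpoint is included, the quantity to make small is $K(S)$, and random extremal scenarios are optimal up to a constant when $M\ge n^2$. In the experiment of [21], about 3 percent of the extremal scenarios gave the shortest running time. Any fixed percentage, together with the midpoint, gives with high probability a ratio independent of $n$ before the third stage is entered.

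Fixed discretizations of polynomial size have ratio $\Omega(n/\log n)$, already for $m=O(n)$. To match the guarantee of Algorithm 1 on such instances, a fixed discretization needs $\exp(\Omega(\sqrt{n/\log n}))$ scenarios.

Several limitations remain.

- All ratios refer to the best affine rule, as in [21], and the proofs use that the cost is quadratic.
- The factors in Theorems 3.5 and 4.2 are not shown to be optimal among polynomial-time algorithms. A constant factor for the pump problem is not excluded, and the lower-bound instances of Section 4.2 are not pump problems.
- The constants in Theorem 4.2 are large, giving a factor of several hundred for $T=12$. No numerical experiments were carried out.
- The third stage keeps its role of certifying the regret value. By Lemma 2.1, no polynomial-time method can do this within a multiplicative factor in general, unless P = NP.

## 6. Conclusion

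For convex quadratic costs, provably good affine min-max-regret rules can be found without solving the max-regret problem. One semidefinite program gives the factor $O(\sqrt{n\log m})$ in general and $O(\log^{3/2}T)$ for pump operation. For fixed discretizations, the trade-off between size and ratio was determined up to constants for $n^2\le M\le2^n$. Adding the midpoint to the extremal scenarios reduces their ratio from infinity to exactly 4.

## References

1. I. Averbakh, V. Lebedev. On the complexity of minmax regret linear programming. *European J. Oper. Res.* 160 (2005).
2. A. Ben-Tal, A. Goryashko, E. Guslitzer, A. Nemirovski. Adjustable robust solutions of uncertain linear programs. *Math. Program.* 99 (2004).
3. A. Chassein, M. Goerigk. On scenario aggregation to approximate robust optimization problems. arXiv:1611.09754.
4. E. Conde. A 2-approximation for minmax regret problems via a mid-point scenario optimal solution. *Oper. Res. Lett.* 38 (2010).
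5. A. Didier, J. Sieber, M. N. Zeilinger. A system level approach to regret optimal control. arXiv:2202.13763.
6. J.-P. Calvi, N. Levenberg. Uniform approximation by discrete least squares polynomials. *J. Approx. Theory* 152 (2008).
7. G. P. McCormick. Computability of global solutions to factorable nonconvex programs: Part I. *Math. Program.* 10 (1976).
8. M. Goerigk, M. Khosravi. Optimal scenario reduction for one- and two-stage robust optimization. arXiv:2209.00499.
9. M. Goerigk, A. Kasperski, P. Zieliński. Combinatorial two-stage minmax regret problems under interval uncertainty. arXiv:2005.10610.
10. F. Granot, A. F. Veinott, Jr. Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10 (1985).
11. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.
12. M. Hladík. Complexity of necessary efficiency in interval linear programming and multiobjective linear programming. *Optim. Lett.* 6 (2012).
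13. A. Kasperski, P. Zieliński. An approximation algorithm for interval data minmax regret combinatorial optimization problems. *Inform. Process. Lett.* 97 (2006).
14. A. Kasperski, P. Zieliński. Inapproximability of minmax regret optimization problems with interval costs. arXiv:2612.24935.
15. P. Kouvelis, G. Yu. *Robust Discrete Optimization and Its Applications.* Kluwer, 1997.
16. D. Kuhn, W. Wiesemann, A. Georghiou. Primal and dual linear decision rules in stochastic and robust optimization. *Math. Program.* 130 (2011).
17. A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195 (2005).
18. A. Martin, L. Furieri, F. Dörfler, J. Lygeros, G. Ferrari-Trecate. Safe control with minimal regret. arXiv:2203.00358.
19. Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9 (1998).
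20. M. Poursoltani, E. Delage. Adjustable robust optimization reformulations of two-stage worst-case regret minimization problems. *Oper. Res.* 70 (2022).
21. K. Schneider, H. Krieg, D. Nowak, K.-H. Küfer. An adaptive three-stage algorithm for solving adjustable min-max-regret problems. arXiv:2411.19174.
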